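# Ranking Functions, Non-Computable Reduction Strategies and Probabilistic Lambda Calculus

Claude

*Autonomous unpublished manuscript*

*Abstract*—Kenyon-Roberts and Ong prove almost sure termination in probabilistic PCF using ranking functions, which bound the expected number of recursion unfoldings (Y-steps) under a freely chosen measurable reduction strategy. We determine how much this freedom can gain in their calculus, and show that no algorithm can exploit it fully. For each $k$ we construct a term that is rankable with respect to a Borel strategy, under which the number of Y-steps has exponential tails. Yet under every strategy computable from the digits of the samples, *with any oracle*, even the $k$-fold logarithm of that number has infinite mean. For terms with geometric sampling and computable integer arithmetic, the oracles that always suffice are exactly those of PA degree. These gaps are the largest possible, up to an additive constant in the number of logarithms. The examples have type order $k+4$, and if a term of order $q$ is rankable under any strategy, then the $(q+2)$-fold logarithm of its call-by-value runtime has finite mean.

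## I. INTRODUCTION

A probabilistic program is *almost surely terminating* (AST) if it halts with probability 1. The usual way to prove this is to exhibit a non-negative function of the program state that decreases in expectation [1, 2]. Kenyon-Roberts and Ong [3] brought this method to PPCF, a call-by-value (CBV) higher-order language with continuous sampling. Their ranking functions have to decrease only when the recursion operator Y is unfolded.

Their method has a feature peculiar to functional languages: the author of a proof may choose the order of reduction. A ranking function with respect to *any* measurable strategy proves AST [3, Thm. VI.15]. The choice matters, because a recursion can be unfolded inside a function before that function is copied. In [3, Ex. VI.17] this turns a quadratic number of Y-steps into a linear one, and an unrankable term into a rankable one. That paper also proposes automating the construction of ranking functions.

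Two questions follow. How much can a good strategy save? And when a good strategy exists, is there one that can be executed? For a single terminating deterministic term the second question is trivial, since a best reduction is a finite object.

*Contributions*

We answer both questions for the reduction relation of [3], with cost measured in Y-steps. Write $T^{\mathsf Y}_r$ for the number of Y-steps under a strategy $r$, and $\lg^k$ for the $k$-fold iterate of $\log_2(1+x)$.

Our first result (Thm. IV.1) is that *measurability cannot be replaced by computability relative to any oracle*. For every $k$ there is a term that is rankable with respect to a Borel strategy, although $\mathbb E[\lg^k T^{\mathsf Y}_r]=\infty$ for every strategy $r$ that bases each decision on finitely many digits of the samples. The primitives of the term use only arithmetic and comparisons with computed rationals. For such strategies, the decrease function of any antitone ranking function must decay at a tower rate (Cor. IV.2).

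For discrete terms the obstacle is weaker, and we locate it exactly (Thm. V.2). An oracle computes a ranking strategy for every discrete term that has one if and only if it has *PA degree*, that is, it computes a consistent completion of Peano arithmetic. For each $k$, a single discrete term defeats all other oracles, with the same gap as before.

Finally, no strategy improves on CBV by more than a tower of exponentials whose height is the type order plus two (Thm. VI.1). Thus, apart from a bounded number of exponentials, the entire advantage that strategies offer at a given order can be inaccessible to computable ones.

Both examples come from one construction, in which the essential decision is when to contract a single β-redex. Contracting it enables one kind of sharing and destroys another.

*Outline:* Sec. II recalls PPCF. Sec. III gives the construction and analyses all of its reductions. Secs. IV and V treat continuous and discrete sampling, and Sec. VI proves the upper bound. Sec. VII discusses related work and further directions.

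*Additional materials:* Two syntactic lemmas are proved in the appendices.

## II. PROBABILISTIC PCF

### A. Syntax and reduction

PPCF is simply typed over a base type $\mathsf R$ of reals:

$$V ::= \lambda x.M\mid \underline a,\qquad M,N ::= V\mid x\mid MN\mid \underline f(M_1,\dots,M_n)\mid \mathsf YM\mid \mathsf{if}(M<0,N_1,N_2)\mid\mathsf{sample}.$$

Here $a$ is real, $f$ is measurable, and $\mathsf YM:A\to B$ when $M:(A\to B)\to(A\to B)$. Variables are not values. We usually omit the underlines. Following [3, Def. VI.1], the rules

$$(\lambda x.N)V\to N[V/x],\qquad \mathsf Y\lambda x.N\to\lambda z.\,N[(\mathsf Y\lambda x.N)/x]\,z$$

apply at every position, as do the evident rules for a primitive or a conditional applied to numerals. The rule $\mathsf{sample}\to a$, with $a$ uniform on $[0,1]$, applies everywhere except under a $\lambda$ that itself lies within the argument of an application or of a Y.

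Put $\mathrm{ord}(\mathsf R)=0$ and $\mathrm{ord}(A\to B)=\max(\mathrm{ord}(A)+1,\mathrm{ord}(B))$. The *order* of a term is the largest order of the type of a subterm, taken to be at least 1.

Let $\exp_0(x)=x$ and $\exp_{k+1}(x)=2^{\exp_k(x)}$. For $x\ge1$ we have $x\le\lg^k\exp_k(x)\le x+1$.

### B. Strategies and ranking functions

A *strategy* $r$ for a closed term $M$ measurably selects a redex in each reachable non-value. A *trace* is a uniformly distributed $t\in[0,1]^{\mathbb N}$. The *run* of $r$ on $t$ uses $t_0,t_1,\dots$ for its successive sample steps, and stops at a value.

The *Y-runtime* $T^{\mathsf Y}_r(t)$ is the number of Y-steps in this run, or $\infty$ if the run does not stop. We write $T_M$ for the total number of steps under CBV, and $Rch_r(M)$ for the set of terms reachable under $r$.

**Definition II.1** ([3]). An *antitone ranking function w.r.t. $r$* is a measurable $f:Rch_r(M)\to\mathbb R_{\ge0}$, together with a non-increasing $\epsilon:\mathbb R_{\ge0}\to\mathbb R_{>0}$, such that no step of $r$ increases $f$ in expectation, and a Y-step from $N$ decreases $f$ by at least $\epsilon(f(N))$. If $\epsilon=1$, then $f$ is a *ranking function* and $M$ is *rankable w.r.t. $r$*.

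With an antitone ranking function the run stops almost surely, and with a ranking function $\mathbb E[T^{\mathsf Y}_r]\le f(M)$. Conversely, if the expected Y-runtime is finite from every term of $Rch_r(M)$, then it is a ranking function [3, Thms. III.10, IV.2 and VI.15].

**Definition II.2.** Let $X\subseteq\mathbb N$. A strategy is *$X$-computable* if some Turing machine with oracle $X$, given $n$ and access to the binary digits of $t$, outputs the position of the $n$th step of the run on $t$ (or "stopped"), for almost every $t$. A strategy is *finitary* if it is $X$-computable for some $X$.

No effectiveness is demanded of a finitary strategy. For example, a strategy is finitary whenever the position of each step is an almost everywhere continuous function of $t$: let $X$ tabulate its values on the dyadic boxes where it is constant.

## III. A TERM WITH ONE DECISION

### A. The construction

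Fix $k\ge1$ and put $m=k+1$. Let $\mathsf R_0=\mathsf R$ and $\mathsf R_{i+1}=\mathsf R_i\to\mathsf R_i$. We use the terms

$$\mathsf{id}=\lambda x^{\mathsf R}.x,\qquad \mathsf{tw}_i=\lambda a^{\mathsf R_i}.\lambda b.\,a(ab):\mathsf R_{i+1}\quad(i\ge1),\qquad \langle N\rangle_x=\mathsf{if}(x<0,N,N).$$

The last of these is a lock: $N$ cannot be applied until $x$ has been replaced by a numeral.

Let $\mathrm{geo}(a)=e$ if $2^{-e-1}<a\le2^{-e}$ with $e\in\mathbb N$, and $\mathrm{geo}(a)=0$ for $a\notin(0,1]$.

The construction has two parameters. The first is a term $\mathit{Seed}$, either $\mathsf{sample}$ or $\mathrm{geo}(\mathsf{sample})$, whose value we call the *seed*. The second is a primitive $o$ with $o(s,j)\in\{-1,0,\dots,j+1\}$ for seeds $s$ and $j\in\mathbb N$, and $o=-1$ elsewhere. Define

$$\begin{aligned}
\Theta&=\mathsf Y\lambda h.\lambda x.\ \mathsf{if}(x-1<0,\ \mathsf{id},\ \lambda y.\,h(y-1)+1)\ x\\
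U&=\lambda w^{\mathsf R_1}.\,\Theta\\
P&=\lambda x.\ \mathsf{if}(x-1<0,\ \lambda v.\,\mathsf Yu,\ \lambda v.\,v\,\mathsf{id})\ u\ x\\
\mathit{Coin}&=\langle\lambda a.\,a\,0\rangle_x\ (\lambda w.\,\mathrm{geo}(\mathsf{sample}))\\
\mathit{Exit}&=\lambda g.\lambda y.\ \mathsf{if}(o(s,y)<0,\ \mathsf{id},\ g)\ o(s,y)\\
\mathit{Next}&=\lambda g.\lambda y.\ f\ (\langle\mathsf{tw}_{m+1}\rangle_y\,d)\ (\langle d\rangle_y\,\mathsf{tw}_{m-1}\cdots\mathsf{tw}_1\,g)\ s\ (y+1)\\
\mathit{Body}&=\mathsf{if}(\mathit{Coin}-1<0,\ \mathit{Exit},\ \mathit{Next})\ g\ x\\
L&=\mathsf Y\lambda f.\lambda d.\lambda g.\lambda s.\lambda x.\ \mathit{Body}\\
M&=(\lambda u.\ L\ \mathsf{tw}_m\ P\ \mathit{Seed}\ 0)\ U.
\end{aligned}$$

Here $u,v:\mathsf R_2$, $g:\mathsf R_1$ and $d:\mathsf R_{m+1}$. The term $M$ is closed and has type $\mathsf R$. Its order is $m+3=k+4$, attained at the abstraction over $f$.

In each round the loop $L$ tosses a fair coin. It then either multiplies its stock of copies of $P$, or exits and calls them all on $n=o(s,j)$, provided $n\ge0$. Call the contraction of the root redex of $M$ the *commit*. There are two opposing pressures.

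- If $n=0$, every copy needs the Y-step at $\mathsf Yu$. This step can be shared by performing it early, but it becomes a redex only after the commit.
- If $n\ge1$, every copy needs $\Theta$ unfolded $n+1$ times. These steps can be shared by postponing the commit until $n$ is known.

### B. The shape of reductions

Each of $\Theta$, $U$ and $L$ contains a single Y, and so does each of its reducts. Write $\Theta_i$, $U_i$ and $L_i$ for the results of $i$ unfoldings.

Before the commit, a reduct of $M$ has the form $(\lambda u.B)U_i$, and we call $B$ its *main part*. After the commit, the main part is the whole term. For an abstraction $V:\mathsf R_i$, put $V^{[0]}=V$ and $V^{[h+1]}=\lambda b.\,V^{[h]}(V^{[h]}b)$.

**Definition III.1.** Before the commit, a *leaf* is a copy of $P$. After the commit, a leaf is a term

$$\lambda x.\ \mathsf{if}(x-1<0,\ \lambda v.A,\ \lambda v.\,v\,\mathsf{id})\ U_i\ x,$$

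where $A$ is $\mathsf YU_l$ or $\lambda z.\Theta_lz$ for some $l$. Such a leaf has *depth* $i$, and is *primed* if $A$ has the second form. The leaf $P$ is unprimed.

A *tree* of height 0 is a leaf. A tree of height $h+1$ is a term $\lambda b.\,G(G'b)$, where $G$ and $G'$ are trees of height $h$.

Set $D_0=1$ and $D_{j+1}=2^{\exp_m(j)}D_j$. Then $D_j\ge\exp_{k+2}(j-1)$ for $j\ge1$.

**Lemma III.2** (Rounds). *Apart from Y-steps and the commit, which may be interspersed freely, every reduction of $M$ follows this pattern.*

*(i) One sample step determines the seed $s$, after which checkpoint 0 is reached.*

*(ii) At checkpoint $j$, the main part has just become*
$$\mathit{Body}[L_i/f,\ \mathsf{tw}_m^{[j]}/d,\ G_j/g,\ \underline s/s,\ \underline j/x]$$
*for some $i$ and some tree $G_j$ with $D_j$ leaves. Round $j$ begins here. It contains exactly one sample step, with result $t_{j+1}$.*

*(iii) If $\mathrm{geo}(t_{j+1})\ge1$, the round ends at checkpoint $j+1$. No leaf is applied, $o$ is not evaluated, and each leaf of $G_j$ has exactly $D_{j+1}/D_j$ descendants in $G_{j+1}$.*

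*(iv) Otherwise round $j$ is the last. If $n=o(s,j)\ge0$, then no leaf is copied, and each leaf is applied once to $n$ and returns $n$. When $n=0$, an unprimed leaf needs a Y-step of its own to do this. When $n\ge1$, so does a leaf of depth at most $n$.*

### C. A good strategy

Let $J$ be the index of the last round, so that $\mathbb P[J=j]=2^{-j-1}$ independently of the seed.

**Lemma III.3.** *Let $Z$ be a Borel set of seeds. Suppose that $o(s,j)\le0$ for all $j$ when $s\in Z$, and that $o(s,j)=0$ for only finitely many $j$ when $s\notin Z$. Then there is a Borel strategy $r_Z$ with*

$$T^{\mathsf Y}_{r_Z}\le 2J+3+D_J\cdot\mathbf 1_{\{s\notin Z,\ o(s,J)=0\}}.\tag{1}$$

*If this bound has finite mean, then $M$ is rankable w.r.t. $r_Z$.*

*Proof.* Write $B_s=L\,\mathsf{tw}_m\,P\,\underline s\,0$. The strategy follows the first rule that applies.

1. If the seed is not yet a numeral, evaluate it.
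2. If $s\in Z$, then unfold $U_0$ in $(\lambda u.B_s)U_0$, commit in $(\lambda u.B_s)U_1$, and prime the single leaf in $B_s[U_1/u]$.
3. In $(\lambda u.\,G\,\underline n)U_i$ with $G$ a tree, unfold $U_i$ if $i\le n$, and commit otherwise.
4. In any other $(\lambda u.B)U_i$, contract the CBV redex of $B$ if there is one.
5. Otherwise follow CBV.

These are Borel conditions on the current term. Under these rules $L$ is unfolded $J+1$ times. Let $n=o(s,J)$.

If $s\in Z$, rule 2 makes two Y-steps. No more are needed, because $n\le0$ and $\Theta_1\,0$ evaluates without Y-steps.

If $s\notin Z$, rule 3 makes $n+1\le J+2$ Y-steps. Since $\Theta_{n+1}\,n$ evaluates without Y-steps, the only remaining cost is priming the $D_J$ leaves when $n=0$. This proves (1).

Every reachable term other than $M$ fixes the seed and finitely many coins. For a fixed seed, the last summand of (1) is bounded, so the expected Y-runtime from such a term is finite. It is finite from $M$ by assumption. Hence it is a ranking function. □

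### D. A lower bound for all strategies

Fix any strategy $r$. We separate the outcomes of the coins from the other information in the trace. Let $\omega=(t_0,\rho_0,\rho_1,\dots)$ be uniform on $(0,1)^{\mathbb N}$ and independent of $J$, and put

$$t(\omega,j)=\Big(t_0,\ \tfrac{\rho_0}2,\dots,\tfrac{\rho_{j-1}}2,\ \tfrac{1+\rho_j}2,\ \rho_{j+1},\dots\Big).$$

Then $t(\omega,J)$ is a uniform trace. By Lem. III.2, the run on $t(\omega,j)$ has last round $j$ if it terminates, and its part up to checkpoint $l$ is the same for all $j\ge l$. Define

$$W(\omega)=\sum_{j\ge0}2^{-j-1}\lg^kT^{\mathsf Y}_r(t(\omega,j)),\qquad\text{so that}\qquad\mathbb E[W]=\mathbb E[\lg^kT^{\mathsf Y}_r].$$

If $W(\omega)<\infty$, all these runs terminate. In that case let $\tau(\omega)$ be the least $i$ such that the commit precedes checkpoint $i$ in the runs with $j\ge i$, or $\infty$ if there is no such $i$. Finally put

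$$\kappa(i)=\inf_{l\ge i}\ 2^{-l-1}\lg^k\big(2^{-l-1}D_l\big).$$

For large $l$ we have $2^{-l-1}D_l\ge\exp_{k+2}(l-2)$, so the $l$th quantity is at least $2^{-l-1}\exp_2(l-2)\ge2^l$. Therefore

$$\kappa(i)\ge2^i\quad\text{for all large }i.\tag{2}$$

**Lemma III.4** (Commitment). *Suppose $W(\omega)<\infty$, and let $s$ be the seed of $\omega$.*

*(i) If $i<\tau(\omega)$ and $o(s,j)=0$ for some $j\ge i$, then $W(\omega)\ge\kappa(i)$.*

*(ii) If $o(s,\cdot)$ is unbounded, then $\tau(\omega)=\infty$.*

*Proof.* Take $i\le j$ and $n=o(s,j)$, and consider the run on $t(\omega,j)$.

*Claim.* Suppose that $n=0$ and all leaves of $G_i$ are unprimed, or that $n\ge1$ and all leaves of $G_i$ have depth at most $n$. Then $W(\omega)\ge\kappa(i)$.

A leaf becomes primed or deeper only through a Y-step inside it. So by Lem. III.2(iv), each of the $D_j$ leaves of $G_j$ must be served by a Y-step after checkpoint $i$. This step is made in an ancestor of the leaf, in the leaf itself, or during its application.

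A Y-step in round $l$ serves only descendants of one leaf of $G_l$, and there are $D_j/D_l$ of those in $G_j$. If $c_l$ is the number of Y-steps in round $l$, it follows that

$$\sum_{l=i}^jc_l/D_l\ge1.$$

Hence $c_l\ge2^{-l-1}D_l$ for some $l$ with $i\le l\le j$. If $l=j$, this run has weight $2^{-l-1}$ in $W(\omega)$. If $l<j$, round $l$ is common to the runs on $t(\omega,j')$ for all $j'>l$, whose total weight is again $2^{-l-1}$. The claim follows.

For (i), the commit has not happened by checkpoint $i$, so all leaves of $G_i$ are unprimed.

For (ii), suppose $\tau(\omega)<\infty$ and take any $i\ge\tau(\omega)$. The tree $G_i$ does not depend on $j\ge i$. We can therefore choose $j\ge i$ such that $o(s,j)$ exceeds the depths of all its leaves. The claim gives $W(\omega)\ge\kappa(i)$. As $i$ is arbitrarily large, (2) contradicts $W(\omega)<\infty$. □

Let $F_i$ be the set of traces on which the run commits and subsequently reaches checkpoint $i$. When $\mathbb E[W]<\infty$, this is the event $\{J\ge i,\ \tau\le i\}$, up to a null set.

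## IV. CONTINUOUS SAMPLING

**Theorem IV.1** (No oracle suffices). *For every $k\ge1$ there is a closed PPCF term $M$ of order $k+4$ such that:*

*(i) $M$ is rankable w.r.t. a Borel strategy $r_*$ with $\mathbb E\big[2^{T^{\mathsf Y}_{r_*}/4}\big]<\infty$;*

*(ii) $\mathbb E[\lg^kT^{\mathsf Y}_r]=\infty$ for every finitary strategy $r$. In particular, $M$ is not rankable w.r.t. any finitary strategy.*

*Proof.* Let $a_0,a_1,\dots$ be a computable enumeration of the rationals in $[0,1]$. Put

$$O_j=\bigcup_{i\le j}\big(a_i-2^{-D_i-2},\ a_i+2^{-D_i-2}\big),\qquad O=\bigcup_jO_j.$$

The $D_i$ are strictly increasing positive integers, so $\mathrm{Leb}(O)\le1/2$ and $\mathrm{Leb}(O\setminus O_j)\le2^{-D_j}$. Take $\mathit{Seed}=\mathsf{sample}$ and

$$o(s,j)=\begin{cases}j+1&\text{if }s\in O_j\\0&\text{otherwise.}\end{cases}$$

Thus $o$ compares $s$ with finitely many rationals computed from $j$.

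(i) Apply Lem. III.3 with $Z=[0,1]\setminus O$. If $T'$ is the right-hand side of (1), then

$$\mathbb E[2^{T'/4}]\le\sum_j2^{-j-1}\,2^{(2j+3)/4}\big(1+2^{-D_j}2^{D_j/4}\big)<\infty.$$

(ii) Suppose that $r$ is finitary and $\mathbb E[W]<\infty$. Consider any $\omega$ with $W(\omega)<\infty$. If its seed is in $O$, then $\tau=\infty$ by Lem. III.4(ii). If its seed is outside $O$, then $\tau<\infty$, for otherwise Lem. III.4(i) gives $W(\omega)\ge\kappa(i)$ for every $i$. As $\mathrm{Leb}(O)<1$, there is an $i$ with

$$\mathbb P[F_i]>0\qquad\text{and}\qquad\mathbb P[F_i\cap\{t_0\in O\}]=0.\tag{3}$$

Choose $t\in F_i$ with no dyadic coordinate, on which the machine for $r$ is correct. The machine reads finitely many digits to compute the positions of the steps up to checkpoint $i$. So there is a dyadic box $C\ni t$ on which it outputs the same positions, and on which the first $i$ coins all say "continue".

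By Lem. III.2, the seed is not inspected before the last round. These positions therefore lead to checkpoint $i$, with the commit made, for almost every trace in $C$. Since the machine is correct almost everywhere, almost all of $C$ lies in $F_i$. But $O$ is open and dense in $[0,1]$, so $\mathbb P[C\cap\{t_0\in O\}]>0$. This contradicts (3). □

The good strategy makes just one decision that is not finitary: it tests whether the seed belongs to a closed set.

The theorem also constrains antitone ranking functions.

**Corollary IV.2.** *Let $M$ be as in Thm. IV.1, and let $(f,\epsilon)$ be an antitone ranking function on $M$ w.r.t. a finitary strategy $r$. Then $\epsilon(x)<1/\exp_{k-1}(x)$ for arbitrarily large $x$.*

*Proof.* By the maximal inequality for non-negative supermartingales, $f$ ever reaches $x$ with probability at most $f(M)/x$. The expected number of Y-steps made while $f<x$ is at most $f(M)/\epsilon(x)$. Markov's inequality now gives

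$$\mathbb P[T^{\mathsf Y}_r>x/\epsilon(x)]\le2f(M)/x.$$

Suppose the conclusion fails, and take $x=2^n$ with $n$ large. Then $x/\epsilon(x)\le2^n\exp_k(n)\le\exp_k(2n)$. Hence $\mathbb P[\lg^kT^{\mathsf Y}_r>2n+1]\le2^{1-n}f(M)$, contradicting Thm. IV.1(ii). □

*Remark* IV.3. Let $M'$ be the result of contracting the root redex of $M$. A strategy for $M'$ yields a strategy for $M$ with $\tau=0$. So by Lem. III.4(ii), *every* strategy $r$ for $M'$ has $\mathbb E[\lg^kT^{\mathsf Y}_r]=\infty$. Unlike AST, rankability with respect to some strategy can be destroyed by one β-step.

## V. DISCRETE SAMPLING

**Definition V.1.** A closed term is *discrete* if its numerals are integers, its primitives restrict to computable functions $\mathbb Z^n\to\mathbb Z$, and $\mathsf{sample}$ occurs in it only as $\mathrm{geo}(\mathsf{sample})$.

Let $\Phi_e$ be the $e$th partial computable function, and let $H_b=\{e\mid\Phi_e(e)=b\}$. We use the classical equivalence of the following conditions on a set $X$ [4, 5]:

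- $X$ has PA degree;
- $X$ computes a set that contains $H_1$ and is disjoint from $H_0$;
- $X$ computes a member of every non-empty computably bounded $\Pi^0_1$ class.

No computable set has PA degree, but some sets strictly below the halting problem do [4].

**Theorem V.2** (Exactly the PA degrees).

*(i) For every $k\ge1$ there is a discrete term $M$ of order $k+4$ with the following properties. It is rankable w.r.t. a strategy $r_*$ with $\mathbb E\big[2^{T^{\mathsf Y}_{r_*}/4}\big]<\infty$. If an $X$-computable strategy $r$ for $M$ has $\mathbb E[\lg^kT^{\mathsf Y}_r]<\infty$, then $X$ has PA degree.*

*(ii) If $X$ has PA degree, then every discrete term that has finite expected Y-runtime under some strategy is rankable w.r.t. an $X$-computable strategy.*

*Proof.* (i) Take $\mathit{Seed}=\mathrm{geo}(\mathsf{sample})$ and

$$o(e,j)=\begin{cases}j+1&\text{if }\Phi_e(e)\text{ outputs 0 within }j\text{ steps}\\0&\text{if }\Phi_e(e)\text{ outputs 1 within }j\text{ steps}\\-1&\text{otherwise.}\end{cases}$$

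Lem. III.3 with $Z=H_1$ gives a ranking strategy whose Y-runtime is at most $2J+3$.

Now let $r$ be $X$-computable with $\mathbb E[W]<\infty$, and put $p_e=\mathbb P[\tau\le e\mid\text{seed}=e]$. For $e\in H_0$, Lem. III.4(ii) gives $p_e=0$. Lem. III.4(i) gives

$$\infty>\mathbb E[W]\ge\sum_{e\in H_1}2^{-e-1}(1-p_e)\,\kappa(e).$$

By (2), $p_e>3/4$ for all but finitely many $e\in H_1$.

The reals $p_e$ are uniformly computable from $X$. Indeed, the event $F_e\cap\{\text{seed}=e\}$ has probability $2^{-2e-1}p_e$. Almost every run terminates, and can be simulated with oracle $X$ from finitely many digits of its trace. By enumerating finite assignments of digits, we can therefore approximate from below the probabilities of both this event and its complement.

Compute each $p_e$ to within $1/4$, and accept $e$ if the approximation exceeds $1/2$. The accepted set is disjoint from $H_0$ and contains all but finitely many elements of $H_1$. After a finite correction it separates them, so $X$ has PA degree.

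(ii) Let $M$ be discrete, with $\mathbb E[T^{\mathsf Y}_r]<\infty$. In a reduct $N$ of $M$, a non-integer numeral $a$ occurs only as $\mathrm{geo}(a)$. Obtain $\bar N$ by replacing the numeral $a$ in each subterm $\mathrm{geo}(a)$ with $2^{-\mathrm{geo}(a)}$. This operation preserves redex positions and is compatible with reduction.

Let $S$ be the countable, decidable set of closed terms of this form over the primitives of $M$. On $S$, a sample step has one successor for each $e\in\mathbb N$, with probability $2^{-e-1}$. Every other step has a single successor. All successors are computable.

For $f:S\to[0,\infty]$ and a redex $\alpha$ of $N\in S$, let $Q_f(N,\alpha)$ be the expectation of $f$ after contracting $\alpha$, plus 1 if $\alpha$ is a Y-redex. We use value iteration, as in [6]. Let $v_0=0$, let every $v_n$ vanish on values, and on other terms put

$$v_{n+1}(N)=\min_\alpha Q_{v_n}(N,\alpha).$$

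By induction, the sequence $(v_n)$ is increasing, and $v_n(\bar N)$ is at most the expected number of Y-steps among the first $n$ steps of $r$ from $N$. So $v=\sup_nv_n$ is finite at $\bar M$. Each term has finitely many redexes, so monotone convergence gives $v(N)=\min_\alpha Q_v(N,\alpha)$ for non-values $N$.

Fix an integer $c\ge v(\bar M)$. Consider the pairs $(\sigma,f)$ in which $\sigma$ selects a redex in each non-value of $S$, and $f:S\to[0,\infty]$ satisfies

$$f(\bar M)\le c,\qquad f(N)\ge Q_f(N,\sigma(N))\quad\text{for all non-values }N.$$

Such a pair exists, with $f=v$. Encode $f(N)$ by a binary expansion of $f(N)/(1+f(N))\in[0,1]$. Any violation of the displayed conditions is then detected from finitely much of the code. The codes thus form a non-empty computably bounded $\Pi^0_1$ class, and $X$ computes a member $(\sigma,f)$.

The strategy $N\mapsto\sigma(\bar N)$ is $X$-computable, because $\mathrm{geo}$ can be computed from digits almost everywhere. Each successor in $S$ has positive probability, so $f$ is finite on everything that $\sigma$ reaches from $\bar M$. Hence $N\mapsto f(\bar N)$ is a ranking function. □

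## VI. HOW MUCH A STRATEGY CAN SAVE

The terms above depend on $k$. The next theorem shows that this is unavoidable, and that their order must grow with $k$.

**Theorem VI.1** (Elementary bound). *For every closed PPCF term $M$ of order $q$ there is a constant $c\ge1$ such that, for every strategy $r$ and every $n\in\mathbb N$,*

$$\mathbb P\big[T_M\le\exp_{q+2}(c(n+1))\big]\ \ge\ \mathbb P[T^{\mathsf Y}_r\le n].$$

*Consequently, if $M$ is rankable w.r.t. any strategy, then $\mathbb E[\lg^{q+2}T_M]<\infty$.*

Let $p(N)$ be the CBV termination probability of a closed term $N$. We use the following consequence of the confluent semantics of [3] (Lems. VI.9 and D.5, and the proofs of Thms. VI.10 and VI.11 there).

*Invariance.* If $N\to N'$ by a step other than sampling, then $p(N)=p(N')$. If $\alpha$ is a sample redex of $N$, then $p(N)=\int_0^1p(N[a/\alpha])\,\mathrm da$.

We truncate recursion in the standard way. *Labelled terms* have operators $\mathsf Y_j$, for $j\in\mathbb N$, in place of Y, and an irreducible non-value $\bot$ at every type. The Y-rule becomes

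$$\mathsf Y_{j+1}\lambda x.N\to\lambda z.\,N[(\mathsf Y_j\lambda x.N)/x]\,z,\qquad\mathsf Y_0\lambda x.N\to\lambda z.\bot.$$

Let $M^{(n)}$ be $M$ with every Y labelled $n$.

**Lemma VI.2.** *There is a constant $c\ge1$, depending only on $M$, such that every reduction of $M^{(n)}$ has length at most $\exp_{q+2}(c(n+1))$.*

*Proof of Thm. VI.1.* Let $\Omega=(\mathsf Y\lambda x.x)\,0$, at any required type, and put

$$K_0=\lambda F.\lambda z.\,\Omega,\qquad K_{j+1}=\lambda F.\lambda z.\,F\,(K_jF)\,z.$$

Translate a labelled term $N$ to a PPCF term $N^*$ by replacing $\mathsf Y_j$ with $K_j$ and $\bot$ with $\Omega$. This preserves values, CBV evaluation contexts, and all steps other than Y-steps.

The two sides of a Y-step have convertible translations. For $\mathsf Y_0$ this is immediate. For $\mathsf Y_{j+1}$, let $V=\lambda x.N^*$, and let $V'$ be the abstraction to which $K_jV$ reduces in one step. Then

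$$K_{j+1}V\ \to^*\ \lambda z.\,N^*[V'/x]\,z\ \leftarrow^*\ \lambda z.\,N^*[(K_jV)/x]\,z.$$

By invariance, $p(N^*)$ is therefore a bounded martingale along any labelled run. We apply this to two runs from $M^{(n)}$.

First follow $r$, stopping at a value or just before the $(n+1)$st Y-step. After $i$ Y-steps all labels are at least $n-i$. So $\mathsf Y_0$ is never contracted, and erasing the labels gives the run of $r$. Hence

$$p\big((M^{(n)})^*\big)\ge\mathbb P[T^{\mathsf Y}_r\le n].$$

Next follow CBV. By Lem. VI.2, this run ends within $\ell=\exp_{q+2}(c(n+1))$ steps. It ends either at a value, where the martingale is 1, or with $\bot$ in evaluation position, where it is 0. So it ends at a value with probability $p((M^{(n)})^*)$.

This run also follows the CBV run of $M$ on the same trace step for step: each labelled term is the corresponding unlabelled term, with labels added and some subterms replaced by $\bot$. Whenever it ends at a value, we therefore have $T_M\le\ell$. This proves the inequality.

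It follows that $\lg^{q+2}T_M$ is stochastically dominated by $c(T^{\mathsf Y}_r+1)+1$, which gives the last assertion. □

**Corollary VI.3.** *For $q\ge5$, let $h(q)$ be the least $h$ such that $\mathbb E[\lg^hT_M]<\infty$ for every closed term $M$ of order $q$ that is rankable w.r.t. some strategy. Then $q-3\le h(q)\le q+2$.*

*Proof.* The upper bound is Thm. VI.1. For the lower bound, take $k=q-4$ in Thm. V.2(i), and note that CBV is computable on discrete terms. □

## VII. RELATED WORK AND FURTHER DIRECTIONS

The closest work is [3], which supplies the calculus, the cost measure, and the idea of saving Y-steps by unfolding before copying. Kenyon-Roberts's thesis [7] develops that method into a complete one for AST. Complete supermartingale rules are also known for discrete imperative programs [8], and for almost sure reactivity properties of countable Markov chains [9]. Our results are compatible with these, since they concern the quantitative strength of a certificate and the strategy that it requires.

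In the pure lambda calculus, no computable one-step strategy finds shortest reductions for all normalising terms [10, §13.5]. Dal Lago and Vanoni [11] study randomised strategies against this background. That classical obstruction concerns exact optimality over all terms. Ours concerns one AST term, separates exponential tails from an infinite mean of an iterated logarithm, and in the continuous case survives every oracle. Faggian and Guerrieri [12] give strategies for probabilistic calculi that are optimal for the limit distribution, rather than for cost. The $\Pi^1_1$-completeness result of [13] concerns finite expected runtime under all schedulers, whereas we ask what is needed to execute one good strategy.

Several ingredients are borrowed. The subterm $\mathsf Yu$ is a virtual redex, and conflicts between different opportunities for sharing are familiar from optimal reduction [14]. Towers built from the numeral two go back at least to Statman [15], and Lem. VI.2 rests on Beckmann's bound [16]. Combining such growth with a geometric distribution to obtain infinite expected runtime appears in [17] and [3, Ex. IV.1].

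*Further directions:* The exact value of $h(q)$ remains open. Our lower bounds use the precise reduction relation of [3], in which variables are not values and sampling is allowed under an abstraction in function position. We have not treated variants of it. We also do not know whether similar separations hold when every step is counted, since our good strategies make many β-steps.

*Conclusions:* Alternative reduction strategies strengthen ranking functions by a tower of exponentials whose height is the type order, up to an additive constant. Obtaining this strength requires exactly a PA degree for discrete terms, and is beyond every oracle for terms with continuous sampling.

## APPENDIX A: SUPPLEMENTARY MATERIALS FOR SEC. III

*Proof of Lem. III.2.* Call a term *quiet* if all its redexes are Y-redexes.

*a) Quiet terms.* Since variables and applications are not values, $\lambda b.\,V(V'b)$ is quiet whenever $V$ and $V'$ are quiet abstractions. By inspection, $\mathsf{tw}_i$, $\Theta_i$, $U_i$ and all leaves are quiet. So are all trees and all $\mathsf{tw}_i^{[h]}$.

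The term $\mathit{Body}$ is quiet. It remains so when $f$ is replaced by some $L_i$, $d$ and $g$ by quiet abstractions, and $s$ by a numeral, for the following reasons.

- Every test and every primitive outside the substituted terms is waiting for $x$, for $y$, or for the sample.
- The sample lies under a $\lambda$ in argument position.
- Every application outside the substituted terms is headed by a conditional, by the variable $a$, or by $f$. The first argument of $f$ is not a value.

By induction on $i$, this also shows that $L_{i+1}=\lambda z.\,(\lambda d\,g\,s\,x.\,\mathit{Body}[L_i/f])\,z$ is quiet.

The only Y-redexes that arise are $L$, $\Theta$ and $\mathsf YU_l$. None contains a leaf, so Y-steps do not copy leaves. Both Y-steps and the commit send leaves to leaves and trees to trees. We now follow the remaining steps.

*b) Copying.* For a quiet abstraction $V:\mathsf R_i$, the term $\mathsf{tw}_i^{[h]}V$ reduces to $V^{[2^h]}$. Each term before the last is an application with exactly one redex that is not a Y-redex. This is clear for $h=0$, and the inductive step is

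$$\mathsf{tw}_i^{[h+1]}V\to\mathsf{tw}_i^{[h]}(\mathsf{tw}_i^{[h]}V)\to^*\mathsf{tw}_i^{[h]}V^{[2^h]}\to^*V^{[2^{h+1}]}.$$

Apply this $m$ times. The term $\mathsf{tw}_m^{[j]}\,\mathsf{tw}_{m-1}\cdots\mathsf{tw}_1\,G$ can become a value only by doubling the tree $G$ exactly $\exp_m(j)$ times. No leaf is applied in the process.

*c) Reaching a checkpoint.* Consider a main part $L_i\,E_1\,E_2\,E_3\,E_4$. The arguments may be evaluated in any interleaving, but each must be a value before it is passed, and they are passed in order. By a), the instance of $\mathit{Body}$ is quiet until the last argument is substituted for $x$. That substitution is a checkpoint. Initially the arguments are $\mathsf{tw}_m$, $P$, $\mathit{Seed}$ and $0$, which gives (i).

*d) A round.* At checkpoint $j$, the branches $\mathit{Exit}$ and $\mathit{Next}$ are still quiet, since they wait for $y$. Progress requires evaluating $\mathit{Coin}$, which takes exactly one sample. This gives (ii). The selected branch then receives the tree and the numeral $j$.

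If that branch is $\mathit{Next}$, the main part has the form considered in c). By b), its arguments evaluate to $\mathsf{tw}_m^{[j+1]}$, a tree with $2^{\exp_m(j)}$ descendants of each leaf of $G_j$, the seed, and $j+1$. This gives (iii).

*e) The last round.* If the branch is $\mathit{Exit}$, the main part becomes $\mathsf{id}\,n$ when $n<0$, and $G\,n$ when $n\ge0$, where $G$ is the current tree. As $(\lambda b.\,G'(G''b))\,n\to G'(G''n)$, the leaves are applied once each, from right to left, and are not copied.

A leaf cannot complete its application before the commit, because $u$ is not a value. After the commit, a leaf with components $A$ and $U_i$ leads to $A\,0$ if $n=0$, and to $\Theta_i\,n$ if $n\ge1$. Moreover

$$\Theta_{i+1}\,0\to^*0,\qquad\Theta_{i+1}\,n\to^*\Theta_i\,(n-1)+1\quad(n\ge1)$$

without Y-steps, whereas $\Theta_0$ and $\mathsf YU_l$ must be unfolded before they can be applied. So every leaf returns $n$. An unprimed leaf needs a Y-step when $n=0$, and a leaf of depth $i\le n$ needs one when $n\ge1$. This gives (iv). □

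## APPENDIX B: SUPPLEMENTARY MATERIALS FOR SEC. VI

We use Beckmann's bound [16] in the following form. If a pure simply typed term has size $S$, and all its subterms have types of order at most $g$, then each of its β-reductions has length at most $\exp_{g+1}(S)$.

*Proof of Lem. VI.2.* Translate labelled terms into the pure simply typed calculus, with unrestricted β-reduction and with free variables $a:\mathsf R$, $b:\mathsf R\to\mathsf R\to\mathsf R$, and $\bot$ at each type. The translation $(\cdot)^\circ$ fixes variables and $\bot$, commutes with abstraction and application, sends numerals to $a$, and satisfies

$$\begin{aligned}
\mathsf{sample}^\circ&=(\lambda x.x)\,a\\
\underline f(N_1,\dots,N_l)^\circ&=(\lambda x_0\dots x_l.\,a)\ a\ N_1^\circ\cdots N_l^\circ\\
\mathsf{if}(N<0,N_1,N_2)^\circ&=\big(\lambda x.\lambda\vec y.\ b\,(N_1^\circ\vec y)\,(N_2^\circ\vec y)\big)\,N^\circ\\
(\mathsf Y_jN)^\circ&=K'_j\,N^\circ.
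\end{aligned}$$

The displayed bound variables are fresh, $\vec y$ is chosen so that $N_i^\circ\vec y$ has type $\mathsf R$, and $K'_j$ is $K_j$ with $\bot$ in place of $\Omega$.

Write $\rhd$ for an η-contraction or a *pruning* of $b\,Q_1Q_2$ to $Q_i$, in any context. Each labelled step translates to at least one β-step, followed by some $\rhd$-steps.

If $Q\rhd Q'\to_\beta Q''$, then $Q\to_\beta^+Q'''\rhd^*Q''$ for some $Q'''$. For η this is the usual postponement property. For pruning it holds because replacing a subterm of base type creates no β-redex. By induction on the length of the longest β-reduction of $Q$, it follows that $\rhd$ never increases this length.

Each labelled step therefore strictly shortens the longest β-reduction of the translation. Now $K'_n$ has size $O(n+1)$, so $(M^{(n)})^\circ$ has size at most $c(n+1)$ for a constant $c$ depending only on $M$. Its subterms have types of order at most $q+1$. Beckmann's bound completes the proof. □
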